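\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\lm}{\lambda_{\min}}

\begin{document}

\title{A Simple Proof of the Eigenvalue Bound\\ for Random Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bound of Archakov, Hansen, and Luo for the smallest eigenvalue of an $n\times n$ correlation matrix, $C$, in terms of the off-diagonal elements of $\log C$. Their fixed-point argument is replaced by the observation that $C\log C$ has a non-negative diagonal. The proof delivers the constant they conjectured, $K=n$, and a small refinement gives the best possible upper and lower bounds.
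\end{abstract}

\noindent{\small\textit{Keywords:} Random Correlation Matrix, Matrix Logarithm, Smallest Eigenvalue.}

\noindent{\small\textit{JEL Classification:} C10; C15; C65}

\section{Introduction}

Simulation studies and Bayesian priors often call for random correlation matrices that stay away from singularity. \citet{AHL}, henceforth AHL, generate a correlation matrix, $C$, by drawing the off-diagonal elements of $\log C$. Their main quantitative result, Theorem 2, explains how to control the smallest eigenvalue, $\lm$, of the outcome. If $\gm$ is the largest absolute value among the elements drawn, then
\begin{equation}
e^{-K\gm}\leq\lm\leq e^{-\gm}\qquad\text{for some }K<\infty,\label{eq:AHL}
\end{equation}
and AHL conjecture that one can take $K=n$.\footnote{Theorem numbers, and all comments on the proof and the conjecture, refer to the October 2022 version, arXiv:2210.08147.} The difficulty is in the lower bound. It requires control of the diagonal of $\log C$, which is defined only implicitly, and AHL obtain this from a contraction theorem of \citet{AH21}.

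In this paper, we show that the scalar inequality $t\log t\geq t-1$ can take the place of that theorem. It bounds the diagonal of $\log C$ in one line, and the lower bound in (\ref{eq:AHL}) follows with $K=2(n-1)$. Grouping the same terms in pairs gives $K=n$, which proves the conjecture. Beyond the spectral theorem, only elementary inequalities are used, and no result of AHL or \citet{AH21} is assumed.

Section 2 presents the new argument and the sharp bounds, and Section 3 applies them to special structures. We compare with existing proofs in Section 4 and conclude in Section 5. Appendix A has the proofs, and Appendix B has a calculation needed for the comparison.

\section{The Eigenvalue Bound: A New Proof}

Let $C$ be a non-singular $n\times n$ correlation matrix with $n\geq2$, and write
\[
G=\log C,\qquad\gm=\max_{i\neq j}|G_{ij}|.
\]
In the notation of AHL, $\gamma$ is the vector of elements below the diagonal of $G$, and $C=C(\gamma)$. Our results hold for every such $C$, so they apply to each draw, whatever the distribution of $\gamma$.

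\begin{thm}[The AHL bound with $K=n$]\label{thm:main}
Every non-singular $n\times n$ correlation matrix satisfies
\[
e^{-n\gm}\leq\lm\leq e^{-\gm}.
\]
\end{thm}

\subsection{A Bound for the Diagonal of $\log C$}

For $t>0$ we have $\log t\leq t-1\leq t\log t$. Applied to the eigenvalues of $C$, this shows that $(C-I)-G$ and $GC-(C-I)$ are positive semidefinite. Since $C-I$ has a zero diagonal,
\begin{equation}
G_{ii}\leq0\leq[GC]_{ii},\qquad i=1,\ldots,n.\label{eq:key}
\end{equation}
The first inequality is known, see \citet[lemma 2]{AH21}. The second is the one that simplifies the problem. Because $[GC]_{ii}=G_{ii}+\sum_{j\neq i}G_{ij}C_{ij}$ and $|C_{ij}|\leq1$, it gives
\begin{equation}
0\leq-G_{ii}\leq\sum_{j\neq i}|G_{ij}|\leq(n-1)\gm.\label{eq:diag}
\end{equation}
No eigenvalue of a matrix exceeds its largest absolute row sum in modulus, so $|\log\lm|\leq2(n-1)\gm$. This is already a complete proof of the lower bound in (\ref{eq:AHL}).

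To reach $K=n$, we average the inequalities $[GC]_{ii}\geq0$ with weights $x_{i}^{2}$, where $x$ is a unit eigenvector for $\lm$, and subtract $x'Gx$. The unknown diagonal of $G$ then cancels. The calculation takes one display and is given in Appendix A.

\subsection{Sharp Bounds}

The inequality $t-1\leq t\log t$ compares $t\log t$ with its tangent at one. Moving the tangent to the average of the $n-1$ largest eigenvalues yields the exact lower bound.

\begin{thm}\label{thm:sharp}
Every non-singular $n\times n$ correlation matrix satisfies
\[
\frac{n}{1+(n-1)e^{n\gm}}\leq\lm\leq\frac{2}{1+e^{2\gm}}.
\]
Each bound is attained for every $n\geq2$ and every value of $\gm$. The lower bound holds with equality if and only if $C$ is, up to sign changes of the variables, an equicorrelation matrix with a non-positive common correlation.
\end{thm}

Letting $\gm\rightarrow\infty$ in the equality case shows that no constant below $n$ is valid in (\ref{eq:AHL}). Theorem \ref{thm:sharp} is a supplement and plays no part in the proof of Theorem \ref{thm:main}.

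\section{Correlation Matrices with Special Structures}

\subsection{Equicorrelation Matrices}

AHL computed $\lm$ for negative equicorrelation matrices and noted that it is close to their conjectured bound when $\gm$ is large. Theorem \ref{thm:sharp} shows that these matrices are the worst case at every $\gm$. They therefore determine how widely the elements of $\gamma$ can range if a given floor on the eigenvalues must be respected.

\begin{cor}\label{cor:box}
Let $0<\epsilon<1$ and $t\geq0$. All non-singular $n\times n$ correlation matrices with $\gm\leq t$ have $\lm\geq\epsilon$ if and only if
\[
t\leq\frac{1}{n}\log\frac{n-\epsilon}{(n-1)\epsilon}.
\]
\end{cor}

\subsection{Matrices with a Sparse Logarithm}

Inequality (\ref{eq:diag}) treats one row at a time, so it also gives bounds that do not involve the dimension.

\begin{cor}\label{cor:sparse}
Let $R=\max_{i}\sum_{j\neq i}|G_{ij}|$. Then all eigenvalues of $C$ lie in $[e^{-2R},e^{R}]$.
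\end{cor}

In particular, if each row of $G$ has at most $m$ non-zero off-diagonal elements, then (\ref{eq:AHL}) holds with $K=2m$, however large $n$ is.

\section{Existing Proofs and Related Results}

\subsection{The Contraction Argument}

The closest earlier work is the proof in AHL, and we know of no later proof of (\ref{eq:AHL}) or of the conjecture. Our argument for the upper bound in Theorem \ref{thm:main} is a minor variation of theirs. The simplification concerns the lower bound.

Let $G[y]$ denote $G$ with its diagonal replaced by $y\in\mathbb{R}^{n}$. AHL view the diagonal of $G$ as the fixed point of
\[
T(y)=y-\log\mathrm{diag}(e^{G[y]}),
\]
where the logarithm is taken elementwise. They invoke the theorem of \citet{AH21} that $T$ is a contraction, whose proof analyzes the derivative of the matrix exponential. They then apply the error estimate in Banach's theorem, and bound the first iterate by comparing $e^{G[0]}$ with the exponential of a matrix with equal off-diagonal elements. The result is
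\[
\max_{i}|G_{ii}|\leq\Delta(n-1)\gm,
\]
where $1-1/\Delta$ is the Lipschitz constant of $T$.

Inequality (\ref{eq:diag}) replaces all of these steps and gives $\Delta=1$. This also settles a question of uniformity. The map $T$ depends on $\gamma$, and Appendix B shows that its $\Delta$ is unbounded in $\gamma$, even for $n=2$. The constants obtained here depend on $n$ alone.

\subsection{Variational Arguments}

The diagonal of $G$ is also the minimizer of the convex function $f(y)=\mathrm{tr}\,e^{G[y]}-\sum_{i}y_{i}$, see \citet{Z25} and \citet[theorem 1]{AH26a}. This has led to short proofs that $C\mapsto\gamma$ is a bijection and that the iterates of $T$ converge. It could be used for (\ref{eq:AHL}) as well: comparing the minimum with the value of $f$ at $y_{i}=-(n-1)\gm$ gives $\sum_{i}|G_{ii}|\leq n(n-1)\gm$, and hence $K=n^{2}-1$. That route needs the convexity and the gradient of the trace exponential, and it gives a weaker constant than (\ref{eq:diag}).

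In the dual problem, the elements $G_{ii}$ are Lagrange multipliers for the constraints $C_{ii}=1$, see \citet[section 3.2]{AH26b}. Recovering such multipliers from the diagonal of a matrix product is a standard device for the max-cut semidefinite program, see e.g.\ \citet{BVB16}. We borrow this idea, with $[GC]_{ii}\geq0$ in the role of complementary slackness. The scalar inequality behind (\ref{eq:key}) is the familiar one that makes relative entropy non-negative. For a two-sided bound on $\lm$ in a different parameterization, see \citet[proposition 4]{HT26}.

\section{Summary}

The eigenvalue bound of AHL follows from the signs of the diagonal elements of $\log C$ and $C\log C$. The resulting proof avoids fixed points and derivatives of matrix functions, and it establishes the conjectured constant $K=n$. A refinement identifies the smallest and largest values of $\lm$ that are compatible with a given $\gm$.

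\appendix

\section{Appendix of Proofs}

We write $\lambda=\lm$ and let $x$ be a corresponding unit eigenvector, so that $x'Cx=\lambda$ and $x'Gx=\log\lambda$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
The matrix $G-(\log\lambda)I$ is positive semidefinite, and by (\ref{eq:key}) its diagonal elements are at most $-\log\lambda$. Its off-diagonal elements therefore satisfy $|G_{ij}|\leq-\log\lambda$, which is the upper bound.

For the lower bound, note that
\[
|c(u^{2}+v^{2})-2uv|\leq u^{2}+v^{2}-2cuv\qquad\text{for }|c|\leq1,\quad u,v\in\mathbb{R},
\]
because adding or subtracting $c(u^{2}+v^{2})-2uv$ on the right gives $(1\pm c)(u\mp v)^{2}\geq0$. Set $S=\sum_{i}x_{i}^{2}[GC]_{ii}$. Then
\begin{equation}
\begin{aligned}
S-\log\lambda & =\sum_{i,j}G_{ij}(C_{ij}x_{i}^{2}-x_{i}x_{j})
=\sum_{i<j}G_{ij}\bigl\{C_{ij}(x_{i}^{2}+x_{j}^{2})-2x_{i}x_{j}\bigr\}\\
 & \leq\gm\sum_{i<j}(x_{i}^{2}+x_{j}^{2}-2C_{ij}x_{i}x_{j})=\gm(n-\lambda).
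\end{aligned}\label{eq:main}
\end{equation}
Here the terms with $i=j$ vanish because $C_{ii}=1$, and the last sum equals $(n-1)-(x'Cx-1)$. Since $S\geq0$ by (\ref{eq:key}), we obtain $-\log\lambda\leq n\gm$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
\emph{Lower bound.} Since $\mathrm{tr}\,C=n$, we have $\lambda\leq1$. Define
\[
\mu=\frac{n-\lambda}{n-1}\geq1,\qquad\phi(t)=t\log(t/\mu)-t+\mu,\quad t>0.
\]
The function $\phi$ is non-negative and vanishes only at $\mu$. By the spectral theorem, $\phi(C)-\phi(\lambda)xx'$ is positive semidefinite, so
\[
[GC]_{ii}-\log\mu+\mu-1=[\phi(C)]_{ii}\geq\phi(\lambda)x_{i}^{2}.
\]
Multiplying by $x_{i}^{2}$, summing over $i$, and using the Cauchy--Schwarz inequality, we find
\begin{equation}
S-\log\mu+\mu-1\geq\phi(\lambda)\sum_{i}x_{i}^{4}\geq\frac{\phi(\lambda)}{n}.\label{eq:S}
\end{equation}
Now $(\mu-\lambda)/n=\mu-1$, so $\phi(\lambda)/n=-\frac{\lambda}{n}\log(\mu/\lambda)+\mu-1$. Hence (\ref{eq:S}) and (\ref{eq:main}) give
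\[
\frac{n-\lambda}{n}\log\frac{\mu}{\lambda}\leq S-\log\lambda\leq(n-\lambda)\gm.
\]
Thus $\mu/\lambda\leq e^{n\gm}$, which is the lower bound after solving for $\lambda$.

\emph{Equality in the lower bound.} If $\gm=0$, then $C$ is diagonal, so $C=I$ and equality holds. Suppose that equality holds with $\gm>0$. Then $\lambda<1<\mu$, so $\phi(\lambda)>0$, and both inequalities in (\ref{eq:S}) are equalities. The second forces $x_{i}^{2}=1/n$ for all $i$. The first then says that the positive semidefinite matrix $\phi(C)-\phi(\lambda)xx'$ has zero trace, so it is zero. The other $n-1$ eigenvalues of $C$ therefore equal $\mu$, and
\begin{equation}
C=\mu I-(\mu-\lambda)xx',\qquad x_{i}=\pm n^{-1/2}.\label{eq:equi}
\end{equation}
Up to sign changes, this is the equicorrelation matrix with common correlation $-(1-\lambda)/(n-1)$.

Conversely, every non-singular matrix of the kind described in the theorem has the form (\ref{eq:equi}) for some $\lambda\in(0,1]$, with $\mu=(n-\lambda)/(n-1)$. Its logarithm is $(\log\mu)I-\log(\mu/\lambda)xx'$, so $n\gm=\log(\mu/\lambda)$ and equality holds. As $\lambda$ ranges over $(0,1]$, $\gm$ ranges over $[0,\infty)$.

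\emph{Upper bound.} Choose $i\neq j$ and $s=\pm1$ with $sG_{ij}=\gm$. Let $u=(e_{i}+se_{j})/\sqrt{2}$ and $v=(e_{i}-se_{j})/\sqrt{2}$, where $e_{i}$ is the $i$-th coordinate vector. Then $u'Cu=2-v'Cv\leq2-\lambda$. Jensen's inequality in an eigenbasis of $C$ gives $u'Gu\leq\log(u'Cu)$, and we also have $v'Gv\geq\log\lambda$. Therefore
\[
2\gm=u'Gu-v'Gv\leq\log(2-\lambda)-\log\lambda,
\]
which is the upper bound. It is attained when $C_{12}=C_{21}=\tanh t$ for some $t\geq0$ and all other correlations are zero, since then $\gm=t$ and $\lambda=1-\tanh t=2/(1+e^{2t})$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:box}.}
The lower bound in Theorem \ref{thm:sharp} is decreasing in $\gm$ and is attained. The smallest value of $\lm$ subject to $\gm\leq t$ is therefore $n/\{1+(n-1)e^{nt}\}$, which is at least $\epsilon$ exactly under the stated condition. \hfill$\square$

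\medskip
\noindent\textbf{Proof of Corollary \ref{cor:sparse}.}
By (\ref{eq:diag}), $-R\leq G_{ii}\leq0$ for all $i$. By Gershgorin's theorem, each eigenvalue of $G$ is within $R$ of some $G_{ii}$, and so lies in $[-2R,R]$. \hfill$\square$

\section{The Contraction Constant for $n=2$}

This calculation is used only in Section 4.1. Let $n=2$, $G_{12}=t>0$, $y=(s,-s)'$, and $\rho=\sqrt{s^{2}+t^{2}}$. Since $G[y]^{2}=\rho^{2}I$, we have
\[
e^{G[y]}=(\cosh\rho)I+\frac{\sinh\rho}{\rho}\,G[y].
\]
As $s\rightarrow0$, the logarithms of the two diagonal elements are $\log\cosh t\pm s\,t^{-1}\tanh t+O(s^{2})$, so that
\[
T(y)-T(0)=\Bigl(1-\frac{\tanh t}{t}\Bigr)y+O(s^{2}).
\]
In any norm, the Lipschitz constant of $T$ is thus at least $1-t^{-1}\tanh t$. It follows that $\Delta\geq t/\tanh t>\gm$, which is unbounded in $\gamma$.

\end{document}
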